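# Sharp size thresholds for nonparametric factor approximations of Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The NIFTY factor model represents a $P$-dimensional observation as Gaussian noise plus a sum of independent points on piecewise linear curves. Its consistency theory assumes that the true density has this form. We determine how many spline pieces are needed, as $P\to\infty$, to approximate some basic densities that do not. Consider the spherical multivariate $t$ distribution with $\nu$ degrees of freedom, where $\nu\to\infty$ and $\nu=o(P/\log P)$. With $\exp(2cP/\nu)$ pieces in total and any number of factors, the smallest total variation error converges to the total variation distance between $N(0,1)$ and $N(0,\min\{c,1\})$. With at most $P$ factors, as the model's identifiability theory requires, the relevant size is $\exp(cP\sqrt{2/\nu})$ and the limiting error is $2\Phi(-c)$. For fixed $\nu$, all models of subexponential size have error tending to one. For five spherical Gaussian clusters with standard deviations $1,\ldots,5$, the threshold for vanishing error is $5^{P+o(P)}$ pieces. The main tool is a central limit theorem, with a sharp variance bound, for the norm of a sum of independent vectors supported on few lines.

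## 1 Introduction

Factor models explain the dependence among $P$ measurements through latent variables. Gaussian factors often fit poorly, while unrestricted nonlinear decoders are hard to identify. The NIFTY model of Xu et al. (2023) lies between these choices:
$$
x=\Lambda\eta+\varepsilon,\qquad \eta_h=g_h(u_{k_h}),\quad h=1,\ldots,H. \tag{1}
$$
The latent locations $u_1,\ldots,u_K$ are independent $U(0,1)$ variables, the $g_h$ are non-decreasing linear splines, and $\varepsilon\sim N_P(0,\Sigma)$ is independent of them with $\Sigma$ diagonal. Several factors may share a location, which produces nonlinear dependence.

Xu et al. (2023, Theorem 3 and Proposition 3) give large support and posterior consistency results for true densities of the form (1). To extend them to other densities, one must first approximate those densities within the model. This is always possible in total variation with enough spline pieces, because a single curve can visit all the centers of a finite Gaussian mixture. We ask how many pieces are needed.

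We show that one random scale, common to all coordinates, makes this number enormous. For the multivariate $t_\nu$ distribution with $1\ll\nu\ll P/\log P$, the threshold for vanishing error is
$$
\log(\text{number of pieces})\sim 2P/\nu .
$$
The lower bound allows any $K$, $H$, loadings, knots and residual variances. A matching construction gives the exact limiting error below the threshold. The identifiability theorem of Xu et al. requires $\Lambda$ to have full column rank, and hence $H\le P$. Under that restriction the order of the exponent rises from $P/\nu$ to $P/\sqrt\nu$, and we again find the exact limiting error. We also find the exponent for the growing-dimension version of their heteroscedastic cluster experiment.

Several earlier results are related. Linear independent component analysis (ICA) cannot factorize a non-Gaussian elliptical law (Lyu and Simoncelli, 2009), and concentration of the norm is known to distinguish the two kinds of models in high dimensions (El Karoui, 2009). This does not quantify approximation by overcomplete or nonlinear models, whose norms need not concentrate. For deep generative models, heavy tails force large Lipschitz constants or gradients (Jaini et al., 2020; Tam and Dunson, 2025; Tam et al., 2026). Here slopes are unrestricted, and the obstruction affects a constant fraction of the probability.

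The closest quantitative work counts the components of a Gaussian mixture. Ma et al. (2024) obtain sharp rates in one dimension. In growing dimension, channel resolvability relates the number of components to mutual information (Wyner, 1975; Han and Verdú, 1993), and Steinberg (1998) treats a given channel with independent inputs. However, model (1) with $L$ pieces per location has up to $L^K$ components. Counting components therefore bounds only $K\log L$ and does not exclude models of polynomial size. We know of no earlier superpolynomial lower bound on the size of (1) with $K$ unrestricted. Our main construction combines the soft covering argument from resolvability with the geometric power allocation of sparse superposition codes (Joseph and Barron, 2014; Venkataramanan et al., 2014).

Section 2 defines the model classes and targets. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

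## 2 The Approximation Framework

### 2.1 Spline factor models and their size

Grouping the factors by location turns (1) into
$$
x=\sum_{k=1}^K\gamma_k(u_k)+\varepsilon,\qquad \gamma_k(u)=\sum_{h:k_h=k}\Lambda_{\cdot h}\,g_h(u).
$$

**Definition 1.** The class $\mathcal N(M)$ consists of the laws (1) for which each $\gamma_k$ has $L_k$ affine pieces, with arbitrary knots, and $\sum_kL_k\le M$. The subclass $\mathcal N_0(M)$ also requires $H\le P$. For a target random vector $y$, the approximation errors are
$$
\Delta(M)=\inf_{x\in\mathcal N(M)}d_{TV}(x,y),\qquad \Delta_0(M)=\inf_{x\in\mathcal N_0(M)}d_{TV}(x,y).
$$

We identify random vectors with their laws, and $d_{TV}$ takes values in $[0,1]$. Limits are taken as $P\to\infty$. Most of our lower bounds hold for a larger class.

**Definition 2.** The class $\mathcal S(M)$ consists of the laws of sums $\sum_kV_k$ of independent vectors in $\mathbb R^P$, where $V_k$ takes values in a union of $M_k$ affine lines and $\sum_kM_k\le M$.

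No moment conditions are imposed. A Gaussian vector is a sum of $P$ independent vectors supported on lines, so $\mathcal N(M)\subset\mathcal S(M+P)$. The latter class also contains every ICA model with $M$ sources and independent residuals, whatever their distributions.

### 2.2 Targets with a random scale

Throughout, $z$ denotes a standard Gaussian vector in $\mathbb R^P$. Our main targets are
$$
y=\sqrt S\,z,\qquad S>0\text{ independent of }z. \tag{2}
$$

**Assumption 1.** There are numbers $\delta=\delta_P\in(0,1]$ with $P\delta^2/\log P\to\infty$ such that $\delta^{-1}\log S$ converges in total variation to a random variable $Z$ with a density.

**Example 1** (Multivariate $t$). Let $S=\nu/\chi^2_\nu$. For fixed $\nu$, Assumption 1 holds with $\delta=1$. If $\nu\to\infty$ and $\nu=o(P/\log P)$, it holds with $\delta=\sqrt{2/\nu}$ and $Z\sim N(0,1)$, by Stirling's formula and Scheffé's lemma.

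**Example 2** (Heteroscedastic clusters). Let
$$
y\sim\sum_{i=1}^J\pi_iN_P(\mu_i,\sigma_i^2I_P), \tag{3}
$$
where $J$, $\pi_i>0$ and $\sigma_i>0$ are fixed and the means are arbitrary. Projecting away the means gives a target of the form (2), in which $S$ is the variance of a randomly drawn cluster. Xu et al. (2023, Section 5.2) use $J=5$, $\sigma_i=i$ and $P=20$ for a visualization experiment.

## 3 Theoretical Properties

### 3.1 A central limit theorem for the norm

The direction of the target (2) has the uniform distribution $\omega$ on the unit sphere. Our first result restricts the norm of an independent sum on any event where its direction is dominated by $\omega$. The event may have small probability, so the result applies even to models that fit only part of the target.

**Theorem 1.** *Let $\ell/\log P\to\infty$ and $\ell/P\to0$, and let $x\in\mathcal S(e^\ell)$. Suppose there are events $G=G_P$ with $\operatorname{pr}(G)\ge\alpha$ for a fixed $\alpha>0$, such that $0<\|x\|^2\le P$ on $G$ and*
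$$
\operatorname{pr}(G,\ x/\|x\|\in B)\le\omega(B)\quad\text{for all Borel sets }B. \tag{4}
$$
*Then, along a subsequence and on a possibly enlarged probability space, there are constants $\kappa_P$ and random variables $T_P\Rightarrow N(0,v)$, with $0\le v\le1$, such that*
$$
\left(\frac{\|x\|^2-\kappa_P}{\sqrt{P\ell}}-T_P\right)1_G\to0\quad\text{in probability.}
$$

The idea is that $\|x\|^2$ can fluctuate only if some summands are occasionally long. A long summand with few possible directions makes the direction of $x$ visibly nonuniform. Applying this observation to groups of summands constrains all their lengths at once and gives the constant in $v\le1$.

A first consequence is that a model of subexponential size can fit only one variance level.

**Proposition 1.** *If the law of $S$ in (2) is fixed and $\log M=o(P)$, then $\Delta(M)\to1-\max_s\operatorname{pr}(S=s)$. For the target (3), the same expression is a lower bound on $\liminf\Delta(M)$.*

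In particular, the error tends to one for a $t$ distribution with fixed $\nu$.

### 3.2 Sharp threshold with any number of factors

**Theorem 2.** *Let the target (2) satisfy Assumption 1 with $\delta\to0$. If $\log M/(P\delta^2)\to c\in(0,\infty)$, then*
$$
\Delta(M)\to\inf_{a\in\mathbb R,\ 0<v\le c}d_{TV}\{Z,N(a,v)\}.
$$
*The lower bound holds over $\mathcal S(M+P)$. The upper bound uses continuous splines with equally spaced knots and isotropic residuals.*

**Example 1** (Continued). Let $\nu\to\infty$ with $\nu=o(P/\log P)$. If $\log M\sim2cP/\nu$, then
$$
\Delta(M)\to d_{TV}\{N(0,1),N(0,\min\{c,1\})\}.
$$
To evaluate the infimum for $c<1$, let $[-t,t]$ be the set on which the $N(0,c)$ density is at least the $N(0,1)$ density. The interval $[a-t,a+t]$ separates $N(a,v)$ from $N(0,1)$ at least as well whenever $v\le c$.

### 3.3 Sharp threshold with at most $P$ factors

The construction for Theorem 2 uses many more factors than observed variables. The next result shows that $H>P$ is necessary at that size.

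**Theorem 3.** *Let the target (2) satisfy Assumption 1. If $\log M/(P\delta)\to c\in(0,\infty)$, then*
$$
\Delta_0(M)\to1-\sup_t\operatorname{pr}(t\le Z\le t+2c).
$$
*The upper bound uses one latent location, an invertible loading matrix with unit columns, and an anchor feature with specified residual variance.*

Here an anchor feature is a coordinate that loads on only one factor. The same limit therefore holds for the models satisfying Assumptions 1–3 of Xu et al. (2023).

**Example 1** (Continued). Let $\nu\to\infty$ with $\nu=o(P/\log P)$. If $\log M\sim cP\sqrt{2/\nu}$, then $\Delta_0(M)\to2\Phi(-c)$, where $\Phi$ is the standard normal distribution function. Since $\Delta_0$ is non-increasing, the choice $\log M\sim3P/\nu$ gives
$$
\Delta(M)\to0,\qquad \Delta_0(M)\to1 .
$$

### 3.4 Heteroscedastic clusters

Additional locations help in Theorem 2 because the scale can be assembled from many independent increments. When the scale has no such decomposition, they do not improve the exponent.

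**Theorem 4.** *Consider the target (3). Suppose the law of $S$ is nondegenerate and is not a convolution of two nondegenerate laws. Put $R_*=\log(\sigma_{\max}/\sigma_{\min})$.*

1. *If $\limsup P^{-1}\log M<R_*$, then $\liminf\Delta(M)>0$. The same holds over $\mathcal S(M+P)$.*
2. *If $\liminf P^{-1}\log M>R_*$, then $\Delta_0(M)\to0$.*

**Example 2** (Continued). In the support of a nontrivial convolution, some nonzero difference occurs twice. The ten positive differences among $1,4,9,16,25$ are distinct. Hence the threshold for $\sigma_i=i$, $i=1,\ldots,5$, is $5^{P+o(P)}$ pieces. With equal weights, Proposition 1 gives an error of at least $4/5-o(1)$ at every subexponential size.

### 3.5 Consequences for posterior consistency

Let $f^0$ be the target density. Under any prior supported on $\mathcal N(M)$,
$$
\Pi\{f:\|f-f^0\|_1<2\Delta(M)\mid x_1,\ldots,x_N\}=0
$$
for every sample size $N$. By Pinsker's inequality, the Kullback–Leibler neighborhood of radius $2\Delta(M)^2$ has prior probability zero. For priors with $H\le P$, replace $\Delta$ by $\Delta_0$. Any extension of the large support and consistency results to these targets must therefore allow models of the sizes found above. Appending pre-trained anchor features does not help, because the marginal model for $x$ remains in the same class.

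The proofs of the lower bounds allow an intercept and any residual covariance. These bounds thus also hold after any invertible affine transformation of the target. In particular, they cover $t$ distributions whose scatter matrix has a factor structure.

## 4 Discussion

Sharing latent locations makes a factor model dense in total variation, but it is an expensive way to represent a common scale. The results suggest letting a latent location multiply the residual variance. A term $\sqrt{s(u_0)}\,z$, with $s$ the quantile function of $S$, represents (2) exactly.

Our statements are asymptotic in $P$ and give no numerical bound at $P=20$. They concern densities in the model, including all posterior draws. They do not cover the posterior predictive mixture, and they do not assess the model as a visualization method. For fixed $\nu$ and unrestricted $H$, Proposition 1 and Theorem 3 show that any fixed error in $(0,1)$ requires $\exp\{\Theta(P)\}$ pieces. We have not determined the constant in that exponent.

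## A Proofs

Constants $C$ do not depend on $P$. A prime on a random object denotes an independent copy, and $\Pi_W$ is the orthogonal projection onto $W$.

### Auxiliary lemmas

The first three lemmas adapt standard arguments: the projection bound of Dasgupta and Gupta (2003), the concentration function method of Esseen (1968), and soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). We prove the versions we need.

**Lemma 1.** *Let $\ell/\log P\to\infty$, let $1\le j=o(P)$, and fix $\epsilon>0$. Given at most $e^\ell$ deterministic subspaces of dimension at most six, let $\mathcal W_j$ be the family of sums of $j$ of them, with repetitions allowed. If $\theta\sim\omega$, then with probability tending to one,*
$$
\operatorname{dist}(\theta,W)^2\ge e^{-2(1+\epsilon)j\ell/P}\quad\text{for all }W\in\mathcal W_j .
$$

*Proof.* Enlarge $W$ to have dimension $d=6j$. Then $\operatorname{dist}(\theta,W)^2$ is distributed as $A/(A+D)$, with independent $A\sim\chi^2_{P-d}$ and $D\sim\chi^2_d$. For $0<t<1$ and $2\lambda t=1-d/P$,
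$$
\operatorname{pr}\{\operatorname{dist}(\theta,W)^2\le t\}\le Ee^{\lambda\{tD-(1-t)A\}}
\le\Big(\frac Pd\Big)^{d/2}\Big(\frac{t}{1-d/P}\Big)^{(P-d)/2}\le(eP)^{d/2}t^{(P-d)/2}.
$$
Take $t=e^{-2(1+\epsilon)j\ell/P}$. A union bound over at most $e^{j\ell}$ subspaces gives $\exp\{-(\epsilon-o(1))j\ell\}$. ∎

**Lemma 2.** *For independent vectors $V_k$ in a Euclidean space and $R>0$,*
$$
\sup_a\operatorname{pr}\Big(\Big\|\sum_kV_k-a\Big\|\le R\Big)\le C\Big(\sum_kE\min\{\|V_k-V_k'\|^2/R^2,1\}\Big)^{-1/4},
$$
*where $C$ is an absolute constant.*

*Proof.* Scale so that $R=1$, and put $D_k=V_k-V_k'$. Let $\beta$ be the probability on the left for a given $a$, and let $\lambda>0$ be the sum on the right. With $z$ standard Gaussian,
$$
e^{-2}\beta^2\le Ee^{-\|\sum D_k\|^2/2}=E_z\prod_kE\cos(z^\top D_k)\le E_z\exp\Big[-\sum_kE\{1-\cos(z^\top D_k)\}\Big].
$$
The last step uses that each factor in the product is nonnegative. Apply Jensen's inequality with the probability measure $\lambda^{-1}\sum_k\min\{\|v\|^2,1\}\operatorname{pr}(D_k\in dv)$. This bounds the right side by $\sup_{s>0}Ee^{-\lambda Y_s}$, where
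$$
Y_s=\frac{1-\cos(sg)}{\min\{s^2,1\}},\qquad g\sim N(0,1).
$$
If $Y_s\le t$, then $g$ is within $C\sqrt t\min\{1,1/s\}$ of the lattice $(2\pi/s)\mathbb Z$. The density of $g$ modulo this lattice is at most $1+s$. Hence $\operatorname{pr}(Y_s\le t)\le C\sqrt t$ uniformly in $s$, and $Ee^{-\lambda Y_s}\le C\lambda^{-1/2}$. ∎

**Lemma 3.** *Let $q>0$, $0<\epsilon<1$ and $I=(P/2)\log(1+q)$. Let $Q\in[0,q]$ be independent of $z$. For every integer $m\ge e^{(1+2\epsilon)I}$, there are points $v_1,\ldots,v_m$ such that*
$$
d_{TV}\Big\{\frac1m\sum_{i=1}^mN_P(v_i,I_P),\ \sqrt{1+Q}\,z\Big\}\le2e^{-\epsilon^2I/8}.
$$

*Proof.* Draw the $v_i$ independently from the law of $V=\sqrt Q\,z$. Let $\phi$, $f$ and $f_*$ be the densities of $z$, $Y=V+z'$ and $\sqrt{1+q}\,z$. Split $\phi(y-v)=k_1(v,y)+k_2(v,y)$, where $k_1$ is the restriction to $\{\phi(y-v)\le e^{(1+\epsilon)I}f_*(y)\}$. The variance bound and Cauchy–Schwarz give
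$$
E\int\Big|\frac1m\sum_ik_1(v_i,y)-Ek_1(V,y)\Big|dy\le\int\Big\{\frac{e^{(1+\epsilon)I}}mf_*(y)f(y)\Big\}^{1/2}dy\le e^{-\epsilon I/2}.
$$
The corresponding expression for $k_2$ is at most $2\operatorname{pr}[\log\{\phi(z')/f_*(Y)\}>(1+\epsilon)I]$. Since $Q\le q$,
$$
\log\frac{\phi(z')}{f_*(Y)}\le I+\frac12\Big(\frac{\|Y\|^2}{1+Q}-\|z'\|^2\Big).
$$
Given $Q$, the last term is distributed as $\{Q/(1+Q)\}^{1/2}$ times the inner product of two independent standard Gaussian vectors. Its moment generating function at $\lambda=\epsilon/4$ is
$$
\{1-\lambda^2Q/(1+Q)\}^{-P/2}\le e^{2\lambda^2I}.
$$
It therefore exceeds $\epsilon I$ with probability at most $e^{-\epsilon^2I/8}$. The claimed bound holds in expectation over the points, and hence for some choice of them. ∎

**Lemma 4.** *Let $v_1,\ldots,v_m$ have distinct first coordinates, and let $n\ge2$. There is a curve $\gamma=\Lambda g$ such that $\gamma(u)$ is within $1/n$ in total variation of the uniform law on these points. The $g_h$ are continuous non-decreasing splines with $mn$ equal pieces. The matrix $\Lambda$ is $P\times P$ and invertible, has unit columns, and has one nonzero entry in its first row.*

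*Proof.* Order the points by their first coordinates. Let $\gamma$ stay at each point for $n-1$ pieces and move to the next point during one piece. It stays at the last point for $n$ pieces. Write $\gamma^{(j)}$ for its coordinates, and put $g_1=\gamma^{(1)}$ and $g_j=\gamma^{(j)}+A\gamma^{(1)}$ for $j\ge2$. These functions are non-decreasing for large $A$. The matrix that maps $g$ to $\gamma$ is lower triangular with unit diagonal. Normalize its columns and rescale $g$ accordingly. ∎

We always add nonsingular Gaussian noise when applying Lemma 4. The first coordinates can then be made distinct by a perturbation of arbitrarily small cost in total variation.

We also use the following fact. If the $\xi_k$ are independent and centered, with covariances $\Gamma_k$ summing to $\Gamma$, then
$$
E\Big(\Big\|\sum_k\xi_k\Big\|^2-\sum_k\|\xi_k\|^2\Big)^2=2\sum_{j\ne k}\operatorname{tr}(\Gamma_j\Gamma_k)\le2\|\Gamma\|_F^2 . \tag{5}
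$$

### Proof of Theorem 1

Write $x=\sum_kV_k$ as in Definition 2. A stochastic order statement *on $G$* refers to the variable multiplied by $1_G$.

Whenever Lemma 1 applies, condition (4) shows that, outside a subset of $G$ of probability $o(1)$,
$$
\operatorname{dist}(x,W)^2\ge e^{-2(1+\epsilon)j\ell/P}\|x\|^2\quad\text{on }G,\text{ for all }W\in\mathcal W_j. \tag{6}
$$
Taking $\epsilon=1/2$ and using $\|x\|^2\le P$ gives
$$
\|\Pi_Wx\|^2\le3j\ell\quad\text{on }G,\text{ for all }W\in\mathcal W_j. \tag{7}
$$
We use one subspace for each line of each $V_k$. Initially it is the linear span of that line, of dimension at most two. Later we adjoin at most four deterministic vectors to it.

**Step 1: few summands are large.** Let $D_k=V_k-V_k'$. Fix an integer $n$ and put $r^2=24n\ell$. Let $F$ be the event that at least $n$ of the $D_k$ have norm greater than $r$. On $F$, let $W$ be the span of the first $n$ such vectors. This space is contained in a member of $\mathcal W_{2n}$. By (7), applied to $x$ and $x'$,
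$$
\Big\|\sum_k\Pi_WD_k\Big\|\le r
$$
on $F\cap G\cap G'$, apart from an event of probability $o(1)$.

Multiplying the $D_k$ by independent random signs preserves their joint law and changes neither $F$ nor $W$. Lemma 2, applied to the signs conditionally on the $D_k$, bounds the probability of $F$ and the displayed event by $Cn^{-1/4}$. Thus
$$
\alpha^2\le\operatorname{pr}(F^c)+Cn^{-1/4}+o(1).
$$
Fix $n$ so that $Cn^{-1/4}\le\alpha^2/2$. The number of large $D_k$ has variance at most its mean. Chebyshev's inequality then gives $\sum_k\operatorname{pr}(\|D_k\|>r)\le C$. By averaging over $V_k'$, we can choose $b_k$ in the support of $V_k$ so that
$$
\sum_k\operatorname{pr}(\|V_k-b_k\|>r)\le C.
$$

Put $\beta_k=1\{\|V_k-b_k\|>r\}$ and $N_0=\sum_k\beta_k$, so that $EN_0\le C$. If $\beta_k=0$, let $\bar V_k=V_k$. Otherwise draw $\bar V_k$ afresh from the conditional law of $V_k$ given $\beta_k=0$. Then $\bar V_k$ is independent of $(\beta_k,\beta_kV_k)$. Define
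$$
\xi_k=\bar V_k-E\bar V_k,\qquad \xi=\sum_k\xi_k,\qquad \mu=\sum_kE\bar V_k,\qquad \Gamma=\operatorname{Cov}(\xi).
$$
We have $\|\xi_k\|\le2r$ and
$$
x=\xi+\mu+w+\tilde w,\qquad w=\sum_k\beta_k(V_k-b_k),\qquad \tilde w=-\sum_k\beta_k(\bar V_k-b_k).
$$
The vector $w$ is independent of all the $\xi_k$, and $E\|\tilde w\|\le rEN_0\le C\sqrt\ell$.

**Step 2: the spectrum of $\Gamma$.** Let $W$ be any deterministic subspace of dimension $d\ge1$. For $\theta\sim\omega$ we have $E\|\Pi_W\theta\|^2=d/P$. Condition (4) and Markov's inequality give
$$
\operatorname{pr}(G,\ \|\Pi_Wx\|^2>4d/\alpha)\le\alpha/4 .
$$
Hence $\|\Pi_W(\xi+\mu+w)\|\le R$ with probability at least $\alpha/2$, where $R=C\sqrt{d+\ell}\ge2r$ and $C$ does not depend on $W$. Condition on $w$ and apply Lemma 2. Since $\|\xi_k-\xi_k'\|\le2r$, we obtain $\operatorname{tr}(\Pi_W\Gamma)\le C(d+\ell)$. The $d$th largest eigenvalue of $\Gamma$ is therefore at most $C(1+\ell/d)$, and
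$$
\|\Gamma\|_{op}\le C\ell,\qquad \operatorname{tr}\Gamma\le CP,\qquad \|\Gamma\|_F^2\le C(P+\ell^2)=o(P\ell). \tag{8}
$$

**Step 3: reduction to a sum of independent scalars.** Let $\theta=(\mu+w)/\|\mu+w\|$, with $\theta=0$ if the denominator vanishes. This vector is independent of $\xi$, so $\theta^\top\xi=O_p(\sqrt\ell)$ by (8).

Adjoin $b_k$, $E\bar V_k$ and $\mu$ to each subspace associated with $V_k$. Then $\theta$ lies in a sum of at most $N_0+1$ of these subspaces. Since $N_0=O_p(1)$, applying (7) with arbitrarily large fixed $j$ gives $\theta^\top x=O_p(\sqrt\ell)$ on $G$. Consequently
$$
\|\mu+w\|=\theta^\top(x-\xi-\tilde w)=O_p(\sqrt\ell),\qquad \|x-\xi\|=O_p(\sqrt\ell)\qquad\text{on }G. \tag{9}
$$
The vector $x-\xi=\mu+\sum_k\beta_k(V_k-\bar V_k)$ lies in a sum of at most $2N_0+1$ subspaces. By (7) and (9), $(x-\xi)^\top x=O_p(\ell)$ on $G$. Hence $\|x\|^2-\|\xi\|^2=O_p(\ell)$ on $G$. With (5) and (8), this gives
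$$
\|x\|^2=\sum_k\|\xi_k\|^2+o_p(\sqrt{P\ell})\qquad\text{on }G. \tag{10}
$$

Put $\kappa_P=\operatorname{tr}\Gamma$ and $T_P=(\sum_k\|\xi_k\|^2-\kappa_P)/\sqrt{P\ell}$. The centered summands of $T_P$ are independent and bounded by $4r^2/\sqrt{P\ell}\to0$. Also,
$$
\operatorname{Var}(T_P)\le\frac1{P\ell}\sum_kE\|\xi_k\|^4\le\frac{4r^2\operatorname{tr}\Gamma}{P\ell}\le C. \tag{11}
$$
Along a subsequence the variance converges to some $v$, and Lindeberg's theorem gives $T_P\Rightarrow N(0,v)$.

**Step 4: the bound $v\le1$.** Put $\tau=\operatorname{tr}\Gamma/P$. By (10), $\|x\|^2/P=\tau+o_p(1)$ on $G$, so $\tau\le1+o(1)$. Fix $t>0$ and define
$$
I_k=1\{\|\xi_k\|^2>2\ell t\},\qquad q_t=\frac{2\ell}P\sum_kEI_k,\qquad e_t=\frac1P\sum_kE(\|\xi_k\|^2I_k).
$$
Note that $q_t\le\tau/t$. Let $U=\sum_kI_k\xi_k$. Then $\xi-(U-EU)=\sum_k\zeta_k$, where $\zeta_k$ is the centered version of $(1-I_k)\xi_k$. These vectors satisfy
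$$
\|\zeta_k\|\le4r,\qquad \sum_k\operatorname{Cov}(\zeta_k)\preceq\Gamma,\qquad \sum_kE\|\zeta_k\|^2\le P(\tau-e_t).
$$
The variance of $\sum_k\|\zeta_k\|^2$ is $O(P\ell)=o(P^2)$. By (5), (8) and (9),
$$
\|x-(U-EU)\|^2\le P\{\tau-e_t+o_p(1)\}\qquad\text{on }G. \tag{12}
$$

Adjoin $EU$ to every subspace. Fix $\epsilon>0$ and let $j=\lceil(q_t+\epsilon)P/(2\ell)\rceil$, which is $o(P)$. Since $P/\ell\to\infty$, Chebyshev's inequality gives $\sum_kI_k\le j$ with probability tending to one. In that case $U-EU$ lies in a member of $\mathcal W_j$. As $\operatorname{pr}(G)\ge\alpha$, comparing (6) with (12) gives the deterministic inequality
$$
\tau-e_t\ge\tau e^{-(1+\epsilon)(q_t+\epsilon)}-o(1).
$$
Since $\epsilon$ is arbitrary and $q_t$ is bounded, $e_t\le1-e^{-q_t}+o(1)$.

Now set
$$
\Psi_P(t)=\frac1P\sum_kE(\|\xi_k\|^2-2\ell t)_+=e_t-tq_t .
$$
We have shown that, for every $t>0$,
$$
\limsup\Psi_P(t)\le\sup_{q\ge0}(1-e^{-q}-tq)=(1-t+t\log t)\,1\{t\le1\}.
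$$
The functions $\Psi_P$ are uniformly bounded and vanish for $t\ge2r^2/\ell=48n$. The reverse Fatou lemma gives
$$
\limsup\frac1{4P\ell}\sum_kE\|\xi_k\|^4=\limsup\int_0^\infty\Psi_P(t)\,dt\le\int_0^1(1-t+t\log t)\,dt=\frac14 .
$$
By (11), $v\le1$. ∎

### Proof of Proposition 1

First consider (2). Take $x\in\mathcal S(M+P)$ and a subsequence along which $1-d_{TV}(x,y)\to\alpha>0$. Couple $x$ and $y$ maximally. Fix $0<\epsilon<\alpha$, choose $b$ with $\operatorname{pr}(S\ge b)<\epsilon$, and let
$$
G=\{x=y,\ 0<\|y\|^2\le bP\}.
$$
Then $\liminf\operatorname{pr}(G)\ge\alpha-\epsilon$, and (4) holds because $y/\|y\|\sim\omega$.

Apply Theorem 1 to $x/\sqrt b$ with $\ell=\max\{\log(M+P),\sqrt P\}$. On $G$, the variable $\|y\|^2/P=S+o_p(1)$ equals a deterministic number plus $o_p(1)$. These numbers are bounded, so they converge to some $s$ along a further subsequence. It follows that $\operatorname{pr}(S=s)\ge\alpha-\epsilon$, which proves the lower bound. The models $N_P(0,sI_P)$ give the upper bound.

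For (3), project the model and target onto a subspace of dimension $P-J$ orthogonal to the means. This increases neither the number of lines nor the total variation distance. ∎

### Proof of Theorem 2

**Lower bound.** Take $x\in\mathcal S(M+P)$ and a subsequence along which $1-d_{TV}(x,y)\to\alpha>0$. Define $G$ as in the preceding proof, now with $b=1+\sqrt\delta$. Assumption 1 gives
$$
R_P=\frac{\|y\|^2-P}{P\delta}\Rightarrow Z,
$$
so $\operatorname{pr}(G)\to\alpha$. Apply Theorem 1 to $x/\sqrt b$ with $\ell=\log(M+P)\sim cP\delta^2$. There are constants $a_P$ such that
$$
R_P=a_P+\sqrt c\,T_P+o_p(1)\qquad\text{on }G.
$$
Both $R_P$ and $T_P$ are tight, so $a_P$ is bounded. Along a further subsequence, $a_P\to a$ and the measures $\operatorname{pr}(G,R_P\in\cdot)$ converge weakly to a measure of mass $\alpha$. Testing against nonnegative bounded Lipschitz functions shows that this measure is dominated by both the law of $Z$ and $N(a,cv)$. Therefore
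$$
\alpha\le1-d_{TV}\{Z,N(a,cv)\}.
$$
Here $v\le1$, and $v>0$ because $Z$ has a density and $\alpha>0$. This is the required bound.

**Upper bound.** By continuity, it suffices to obtain a limiting error of at most $d_{TV}\{Z,N(a,v)\}$ for each $a\in\mathbb R$ and $0<v<c$. Put $\ell=\log M$.

*Step 1: a scale with independent increments.* Let $B$ be uniform on $[0,\vartheta^2]$ with probability $1-\vartheta$ and uniform on $[1-\vartheta,1]$ otherwise. Write $p=EB$. Then $\operatorname{Var}(B)/p\to1$ as $\vartheta\to0$. We can therefore fix $\vartheta$, $\epsilon\in(0,1/4)$ and $A>0$ so that
$$
v=c(1-4\epsilon)(1-e^{-2A})\operatorname{Var}(B)/p .
$$
Define
$$
h=\frac{2(1-4\epsilon)\ell}P,\qquad K=\Big\lceil\frac A{hp}\Big\rceil,\qquad s_k=(1+hp)^{k-K},\quad 0\le k\le K.
$$
Then $h\to0$, $s_0\to e^{-A}$ and $K\asymp\delta^{-2}=o(P)$. For independent copies $B_j$ of $B$, put
$$
S_k=s_0+\sum_{j\le k}hs_{j-1}B_j .
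$$
We have $ES_k=s_k$, so $ES_K=1$, and
$$
\operatorname{Var}(S_K)=\operatorname{Var}(B)\,h^2\frac{1-s_0^2}{(1+hp)^2-1}\sim v\delta^2 .
$$

The variable $(S_K-1)/\delta$ is a sum of the $B_k-p$ with weights uniformly of order $K^{-1/2}$. It converges weakly to $N(0,v)$. To strengthen this convergence, note that the characteristic function of $B$ has modulus less than one away from zero and is $O(1/|t|)$ at infinity. Together with its expansion at zero, this bounds its modulus by $(1+c_1t^2)^{-1/2}$ for some $c_1>0$. The characteristic function of $(S_K-1)/\delta$ is thus bounded in modulus by
$$
(1+c_2t^2/K)^{-K/2}\le(1+c_2t^2/2)^{-1}
$$
for some $c_2>0$. Dominated convergence and Fourier inversion give uniform convergence of the densities. A change of variables and Scheffé's lemma then give
$$
d_{TV}\{\delta^{-1}\log S_K,\ N(0,v)\}\to0. \tag{13}
$$

*Step 2: finitely supported summands.* Let $z_0,\ldots,z_K$ be independent standard Gaussian vectors, and put $V_k=(hs_{k-1}B_k)^{1/2}z_k$. Apply Lemma 3 with $q=h/(1-\epsilon)$ and $Q=qB$. Here $I\asymp\ell$ and
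$$
(1+2\epsilon)I\le\frac{(1+2\epsilon)(1-4\epsilon)}{1-\epsilon}\,\ell\le(1-\epsilon)\ell,
$$
so $m=\lceil e^{(1-\epsilon)\ell}\rceil$ points suffice. Let $\hat V_k$ be independent uniform draws from these points, multiplied by $\{(1-\epsilon)s_{k-1}\}^{1/2}$. Define
$$
x^{(k)}=\sqrt{s_0}\,z_0+\sum_{j\le k}V_j+\sum_{j>k}\hat V_j .
$$
Then $x^{(K)}$ has the law of $\sqrt{S_K}\,z$.

The vectors $x^{(k)}$ and $x^{(k-1)}$ differ only in their $k$th summand. Given $B_1,\ldots,B_{k-1}$, both contain an independent Gaussian term of covariance $S_{k-1}I_P$. When $S_{k-1}\ge(1-\epsilon)s_{k-1}$, this term supplies the noise needed in Lemma 3. Convolution does not increase total variation, so
$$
d_{TV}(x^{(k)},x^{(k-1)})\le\operatorname{pr}\{S_{k-1}<(1-\epsilon)s_{k-1}\}+2e^{-\epsilon^2I/8}.
$$
Hoeffding's inequality bounds the probability on the right by $\exp\{-2\epsilon^2s_0^2/(Kh^2)\}$. Since $K\asymp1/h$, $K\le P$ and $I/\log P\to\infty$, summing over $k$ gives $d_{TV}(x^{(0)},x^{(K)})\to0$.

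*Step 3: splines.* Replace each $\hat V_k$ by the curve of Lemma 4 with $n=P^2$. The additional error is at most $K/P^2+o(1)$, and the number of pieces is $KmP^2\le M$ for large $P$. Finally, multiply the model by $e^{a\delta/2}$. By (13) and Assumption 1, its distance from $y$ is at most
$$
d_{TV}(e^{a\delta}S_K,S)+o(1)=d_{TV}\{N(a,v),Z\}+o(1).\qquad∎
$$

### Proof of Theorem 3

Put $\ell=\log M$.

**Upper bound.** Fix $t\in\mathbb R$ and $0<c_1<c$, and let $s=e^{\delta t}$. Let $\bar S$ be $S$ clipped to $[s,se^{2c_1\delta}]$. Apply Lemma 3 with $Q=\bar S/s-1$ and $q=e^{2c_1\delta}-1$, so that $I=c_1P\delta$. Choose $\epsilon$ with $(1+2\epsilon)c_1<c$, and take $m=\lceil e^{(1+2\epsilon)I}\rceil$. Rescale by $\sqrt s$ and apply Lemma 4 with $n=P$.

For large $P$ this gives a model of the stated form with at most $M$ pieces. Its error is at most
$$
\operatorname{pr}(S\ne\bar S)+o(1)=1-\operatorname{pr}(t\le Z\le t+2c_1)+o(1).
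$$
Let $c_1\uparrow c$ and optimize over $t$.

**Lower bound.** Put $d=\lceil\sqrt P/\delta\rceil$, so that $d\delta^2\to\infty$ and $d=o(P)$. Passing to subsequences, we may assume that one of the following cases holds for all $P$.

*Case 1: the locations can be split into two groups, each carrying at most $P-2d$ factors.* An empty group is allowed. Choose a $d$-dimensional subspace $W_1$ orthogonal to the loadings of the second group. Then choose a $d$-dimensional subspace $W_2$ orthogonal to the loadings of the first group and to $\Sigma W_1$. Under the model, $\Pi_{W_1}x$ and $\Pi_{W_2}x$ are independent.

Consider the two statistics $\delta^{-1}\log(\|\Pi_{W_i}\cdot\|^2/d)$, $i=1,2$. Under the target, both equal $\delta^{-1}\log S+o_p(1)$. Partition $\mathbb R$ into $n$ intervals of probability $1/n$ under $Z$. The target puts both statistics in the $j$th interval with probability $1/n+o(1)$. The model does so with probability $p_jq_j$, where $\sum_jp_j=\sum_jq_j=1$. Hence
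$$
1-d_{TV}(x,y)\le\sum_{j=1}^n\min\{1/n,p_jq_j\}+o(1)\le\sum_{j=1}^n\sqrt{p_jq_j/n}+o(1)\le n^{-1/2}+o(1).
$$
Since $n$ is arbitrary, the error tends to one.

*Case 2: there is no such split.* Then $H>P-2d$, and some location carries more than $P-4d$ factors. Otherwise, adding locations to a group until it carries at least $2d$ factors would produce a split, because $H\le P$.

The remaining locations carry fewer than $4d$ factors. Project onto a subspace of dimension $P-4d$ orthogonal to their loadings. Since $d=o(P)$, we may relabel this dimension as $P$ without changing the hypotheses. Then add independent $N_P(0,P^{-2}I_P)$ noise to both model and target. These operations do not increase total variation, and the new scale still satisfies $\delta^{-1}\log S\Rightarrow Z$. It now suffices to treat
$$
x=V+\varepsilon,\qquad \varepsilon\sim N_P(0,\Sigma),\qquad \Sigma\succeq P^{-2}I_P,
$$
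with $V$ supported on $M$ lines.

Let $s=(\det\Sigma)^{1/P}$, and choose $P^{-1/2}\ll\rho\ll\delta$. Bounding the Gaussian density on $\{e:e^\top\Sigma^{-1}e\ge P(1-\rho)\}$ gives, for every Borel set $B$ and vector $a$,
$$
\operatorname{pr}(a+\varepsilon\in B)\le\operatorname{pr}\{\chi_P^2<P(1-\rho)\}+\operatorname{vol}(B)(2\pi es)^{-P/2}e^{P\rho/2}. \tag{14}
$$
The first term on the right tends to zero. A ball of radius $\sqrt{Pt}$ has volume at most $(2\pi et)^{P/2}$. Therefore $\|x\|^2>Pse^{-2\rho}$ with probability tending to one.

Also with probability tending to one, $\varepsilon$ lies in the ellipsoid $\mathcal E=\{e:e^\top\Sigma^{-1}e\le Pe^\rho\}$. Let $\mathcal T$ be the union of the $M$ tubes obtained by adding $\mathcal E$ to the lines of $V$. Then
$$
\operatorname{pr}(x\in\mathcal T,\ \|x\|^2>Pse^{-2\rho})\to1. \tag{15}
$$

The ellipsoid has a chord of length at least $2P^{-1/2}$ in every direction. By Steiner symmetrization, the volume of a convex body is at least $1/P$ times the length of a chord times the volume of the projection along that chord. Each hyperplane projection of $\mathcal E$ thus has volume at most $P^{3/2}\operatorname{vol}(\mathcal E)/2$. It follows that
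$$
\operatorname{vol}(\mathcal T\cap\{\|\cdot\|\le P\})\le MP^3(2\pi es)^{P/2}e^{P\rho/2}.
$$
Apply (14) to the target given $S=t$, with $tI_P$ in place of $\Sigma$. The conditional probability of this set is at most $o(1)+MP^3(s/t)^{P/2}e^{P\rho}$. This tends to zero uniformly over $t\ge se^{2\ell/P+4\rho}$. Moreover, $\|y\|\le P$ and $\|y\|^2\le PSe^\rho$ with probability tending to one. Hence
$$
\operatorname{pr}(y\in\mathcal T,\ \|y\|^2>Pse^{-2\rho})\le\operatorname{pr}(se^{-3\rho}\le S\le se^{2\ell/P+4\rho})+o(1).
$$
The event on the right places $\delta^{-1}\log S$ in an interval of length $2c+o(1)$. The distribution functions of $\delta^{-1}\log S$ converge uniformly to the continuous distribution function of $Z$. The right side is therefore at most $\sup_t\operatorname{pr}(t\le Z\le t+2c)+o(1)$. Comparing with (15) finishes the proof. ∎

### Proof of Theorem 4

**Upper bound.** Let $q=\sigma_{\max}^2/\sigma_{\min}^2-1$, so that $I=PR_*$ in Lemma 3. Apply that lemma to each cluster with $Q=\sigma_i^2/\sigma_{\min}^2-1$ and $m=\lceil e^{(1+2\epsilon)I}\rceil$. Multiply the points by $\sigma_{\min}$, shift them by $\mu_i$, and list each of them $\lceil P\pi_i\rceil$ times. Apply Lemma 4 with $n=P$ to the combined list, and take $\Sigma=\sigma_{\min}^2I_P$. The model has $H=P$, error $o(1)$, and $\exp\{(1+2\epsilon)PR_*+O(\log P)\}$ pieces. Take $\epsilon$ small.

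**Lower bound.** Project away the means and relabel the dimension. If the claim fails, there are $0<R<R_*$ and, along a subsequence, models $x=\sum_kV_k\in\mathcal S(e^{RP})$ with $d_{TV}(x,\sqrt S\,z)\to0$.

For $r=2\sigma_{\max}\sqrt P$, we have $\operatorname{pr}(\|x\|>r)\to0$. Lévy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3) gives
$$
\operatorname{pr}\Big(\max_k\|V_k-V_k'\|>2r\Big)\le2\operatorname{pr}(\|x-x'\|>2r)\to0 .
$$
By independence, $\sum_k\operatorname{pr}(\|V_k-V_k'\|>2r)\to0$. We may therefore condition each $V_k$ to lie in a suitable ball of radius $2r$, at a total cost of $o(1)$ in total variation. Put $\xi_k=V_k-EV_k$, $\mu=Ex$ and $\Gamma=\operatorname{Cov}(x)$. Then $\|\xi_k\|\le4r$, and Lemma 2 with radius $4r$ gives $\operatorname{tr}\Gamma=O(P)$.

For any deterministic unit vectors $\theta=\theta_P$, we have $\theta^\top x=O_p(1)$. Thus $\theta^\top(x-x')/\sqrt P\to0$ in probability. This variable has a bounded fourth moment, since its independent centered summands are bounded and their total variance is bounded. Its variance therefore tends to zero, which shows that $\|\Gamma\|_{op}=o(P)$. Taking $\theta$ parallel to $\mu$ then gives $\|\mu\|=o(\sqrt P)$. Also, $\|\Gamma\|_F^2\le\|\Gamma\|_{op}\operatorname{tr}\Gamma=o(P^2)$. By (5),
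$$
\sum_kY_k\Rightarrow S,\qquad Y_k=\|\xi_k\|^2/P .
$$

The $Y_k$ are independent, nonnegative and uniformly bounded, and their sum has bounded mean. All their subsums have bounded fourth moments. In particular, $\sum_k\operatorname{Var}(Y_k)\to\operatorname{Var}(S)>0$.

We claim that $\max_k\operatorname{Var}(Y_k)\to\operatorname{Var}(S)$. Otherwise, along a subsequence, we could split the indices into two groups whose sums both have variance bounded away from zero. Along a further subsequence, the two sums would converge in law and in variance to independent nondegenerate variables. Their sum would have the law of $S$, contrary to the hypothesis.

Label the summands so that $Y_1$ has the largest variance. Along a subsequence, $\sum_{k\ge2}Y_k$ converges in probability to a constant. This constant is at most $\sigma_{\min}^2$, because $Y_1\ge0$. Applying (5) to the indices $k\ge2$ gives
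$$
\|x-\mu-\xi_1\|^2\le P\{\sigma_{\min}^2+o_p(1)\}.
$$
The vector $\mu+\xi_1$ lies in the span of $\mu$, $EV_1$ and one of the at most $e^{RP}$ lines of $V_1$. The direction of $x$ is within $o(1)$ of $\omega$ in total variation. For every fixed $\epsilon>0$, Lemma 1 with $j=1$ therefore gives
$$
\|x-\mu-\xi_1\|^2\ge e^{-2(1+\epsilon)R}\|x\|^2
$$
with probability tending to one. Finally, $\|x\|^2/P\Rightarrow S$ and $\operatorname{pr}(S=\sigma_{\max}^2)>0$. The last two displays force $\sigma_{\min}^2\ge e^{-2(1+\epsilon)R}\sigma_{\max}^2$. Letting $\epsilon\to0$ gives $R\ge R_*$, a contradiction. ∎
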